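# Characterizing the Price of Heavy Tails in Uniform Convergence of Least-Squares Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how light the noise tails must be for least squares to converge uniformly at the minimax rate. For targets of smoothness $s$ on $[0,1]^d$ and noise $\xi$ of tail index $m$, every penalized least-squares estimator has worst-case uniform error at least of order $n^{-s(1-1/m)/(s+d)}$. This holds whatever the architecture, activation, constraint or penalty. Wide, smoothly activated networks with a bound on one high-order derivative attain the larger of this rate and the minimax rate. More precisely, least squares can be minimax in the uniform norm if and only if $\mathbb P(|\xi|>t)=O(t^{-2-d/s}(\log t)^{1+d/s})$, whereas Huber regression needs only two moments. We also find the exact rate under a fixed bound on the $s$-th derivative. In its heavy-tailed phase, the error near the largest outlier converges to the solution of a Gagliardo–Nirenberg type extremal problem, and the uniform error has a Fréchet limit.

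## 1 Introduction

Deep neural networks (DNNs) trained by least squares attain nearly optimal $L^2$ rates in nonparametric regression [Sch20], and the effect of heavy-tailed noise on $L^2$ rates has been studied in detail [HW19, KP22, FGZ24]. Uniform guarantees are more recent. Ding, Li, Liu and Xue [Din+26] prove a lower bound of order $n^{-1/(d+1)}$ for least-squares ReLU networks. They then obtain uniform rates for smoothly activated networks with bounded derivatives, by inserting an $L^2$ bound into an interpolation inequality. When the noise has only $m$ moments, their bound for least squares is slower than their bound for Huber regression.

These last two results are upper bounds for one class of networks. They leave open whether the loss is real, and whether another architecture, activation or regularizer could remove it. We therefore ask: *for which noise distributions can least squares, over any model at all, converge uniformly at the minimax rate?*

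Earlier work gives sufficient conditions for particular estimators. Chen and Christensen [CC15] show that $2+d/s$ moments suffice for spline and wavelet least squares when $d<2s$. For Lipschitz-constrained least squares, Schmidt-Hieber and Zamolodtchikov [SZ24] introduced a local perturbation argument in dimension one. Peng [Pen26] extended it to all dimensions and to overparameterized ReLU networks, proving optimality for $d\le2$ and polynomial suboptimality for $d\ge3$. Both works assume light tails.

We make three contributions.

- **A lower bound for all least-squares procedures.** Theorem 2.2 bounds the uniform error of every penalized least-squares estimator from below by an extreme quantile of the noise. Neither the model nor the penalty needs to be convex, so networks of every size are covered.

- **Matching upper bounds and an exact tail condition.** Theorem 4.2 is a uniform oracle inequality for derivative constraints of any order. It shows that smooth DNNs attain the lower bound (Theorem 5.2), which answers the question above (Corollary 5.3). It also shows that Huber regression is minimax under two moments (Theorem 5.4).

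- **Exact behavior under a fixed constraint.** Theorems 5.5 and 5.6 give the worst-case rate under a fixed bound on the $s$-th derivative, for all $s$, $d$ and $m$. The case $s=1$ with sub-Gaussian noise is due to [Pen26]. Theorem 5.7 identifies the limiting error profile and the limit law in the heavy-tailed phase.

Section 2 presents the lower bound. Section 3 defines the network estimators, Section 4 develops their basic properties, and Section 5 derives their rates. Section 6 concludes. All proofs are in the Supplementary Material.

We use the following notation. Let $\Omega=[0,1]^d$. The array of all partial derivatives of order $k$ is $\nabla^kf$, and $|\cdot|$ is the Euclidean norm. Fix an integer $s\ge1$ and $a\in(0,1)$, and put
$$\mathcal B_k(L)=\{f\in W^{k,\infty}(\Omega):|\nabla^kf|\le L\text{ a.e.}\},\qquad \mathcal H_s=\{f\in\mathcal B_s(a):\|f\|_\infty\le1\},$$
$$\varepsilon_n=\Big(\frac{\log n}{n}\Big)^{\frac{s}{2s+d}},\qquad \omega_n(t)=\Big(\frac tn\Big)^{\frac{s}{s+d}}.$$
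Here $\varepsilon_n$ is the minimax uniform rate over $\mathcal H_s$ under Gaussian noise [Sto82]. A *mesh* is a number $h$ with $1/h\in\mathbb N$, and $\mathcal Q_h$ is the partition of $\Omega$ into cubes $Q=x_Q+h[0,1]^d$. We write $N=nh^d$. Constants $c,C$ do not depend on $n$, and $O_P$ bounds are uniform over $f_0\in\mathcal H_s$.

## 2 Uniform Convergence of Penalized Least-Squares Estimators

Section 2.1 states the lower bound. Section 2.2 explains its exponent and compares it with interpolation.

### 2.1 A Lower Bound for All Models and Penalties

We observe $Y_i=f_0(X_i)+\xi_i$ for $i\le n$, where the pairs $(X_i,\xi_i)$ are i.i.d. copies of $(X,\xi)$ and $\mathbb E[\xi\mid X]=0$. The covariate has a density $p$ on $\Omega$ with $0<p_-\le p\le p_+<\infty$.

For $\tau\in(0,\infty]$, let $\psi_\tau(u)=(-\tau)\vee(u\wedge\tau)$ and let $\ell_\tau(u)=\int_0^u\psi_\tau$ be the Huber loss. The case $\tau=\infty$ is least squares. Put
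$$R_n(f)=\sum_{i=1}^n\ell_\tau(Y_i-f(X_i)).$$

**Definition 2.1 (Penalized estimator).** Let $J_n\not\equiv\infty$ assign a value in $[0,\infty]$ to each function on $\Omega$. It may depend on the covariates and on the noise law, but not on the responses. A *penalized estimator* is a measurable rule that returns, for every data set, a function $\tilde f_n$ with
$$R_n(\tilde f_n)+J_n(\tilde f_n)\le\inf_f\{R_n(f)+J_n(f)\}+1/n.$$

A model is imposed by setting $J_n=\infty$ outside it. The definition thus includes every network class, weight decay, sparsity penalties and penalized selection of the architecture.

**Theorem 2.2.** Let $\xi$ be unbounded and independent of $X$, and set
$$t_n=\sup\{t:\mathbb P(|\xi|\ge t)\ge32/n\}.$$
Let $\tau=\infty$ or $\tau=\tau_n\to\infty$. There is $c=c(s,d,a,p_+)>0$ such that every sequence of penalized estimators satisfies
$$\liminf_{n\to\infty}\ \sup_{f_0\in\mathcal H_s}\mathbb P\Big(\|\tilde f_n-f_0\|_\infty>c\,\omega_n(t_n\wedge\tau)\Big)\ge\frac25 .$$

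For Student noise with $m>1$ degrees of freedom, $t_n\asymp n^{1/m}$. The bound for least squares is then $n^{-s(1-1/m)/(s+d)}$, which is polynomially slower than $\varepsilon_n$ when $m<2+d/s$. Formally setting $s=1$ and $m=\infty$ gives the exponent $1/(d+1)$ that appears in [Din+26, Theorem 2.1].

### 2.2 An Outlier Perspective on the Lower Bound

The following calculation motivates the proof. Moving the fit toward an outlier of size $T$, by a bump of width $h$ and height $h^s$, gains about $Th^s$ at the outlier. It loses about $nh^{d+2s}$ at the neighboring points. The two terms balance at $h^s=\omega_n(T)$.

A penalty could forbid the bump, but the estimator would then fail when the bump is the true regression function. The proof couples these two situations and adds their optimality inequalities, so that the penalty cancels. This is the classical argument for monotonicity of proximal maps [Roc70].

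The uniform upper bounds of [Din+26] rest on the Gagliardo–Nirenberg inequality. On $\mathbb R^d$ it reads
$$\|\phi\|_\infty\le C_{\rm GN}\,\|\nabla^s\phi\|_\infty^{\frac{d}{2s+d}}\,\|\phi\|_2^{\frac{2s}{2s+d}}.\tag{2.1}$$
Even the minimax $L^2$ rate gives only the exponent $2s^2/(2s+d)^2$ in this way. For every $m\ge2$, this is strictly smaller than both $s/(2s+d)$ and $s(1-1/m)/(s+d)$. We will therefore use a local argument to match Theorem 2.2.

## 3 Derivative-Constrained Deep Neural Networks

Let $\mathcal F(D,W,\sigma)$ be the class of feedforward networks with $D$ hidden layers of width $W$ and activation $\sigma$. Given an order $k\ge s$ and a radius $L\ge1$, let $\hat f_n$ minimize $R_n$, to within $1/n$, over
$$\mathcal F(D,W,\sigma)\cap\mathcal B_k(L).$$
This is a penalized estimator in the sense of Definition 2.1. The class in [Din+26] constrains derivatives of all orders, while ours constrains one. The following assumption is in force from now on.

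**Assumption 3.1.** The width satisfies $W\ge C_1(Ln^4)^{2d}$ for a sufficiently large $C_1=C_1(k,d)$, and one of the following holds:

- $\sigma\in C^\infty(\mathbb R)$ is not a polynomial, and $D\ge1$;
- $\sigma$ is the ReLU, $k=1$, and $D$ exceeds a constant depending on $d$.

The first case includes SiLU, GELU and Mish. We study two choices of constraint.

**Definition 3.2.** The estimator *tuned to* $\rho\in(0,1)$ uses an integer $k\ge s\vee(d/2)$ and $L=C_0\rho^{1-k/s}$, where $C_0=C_0(s,k,d)$ is sufficiently large. The *fixed-constraint* estimator uses $k=s$ and $L=1$.

For $d\ge3$ the tuned estimator cannot use the ReLU, since a ReLU network in $W^{2,\infty}(\Omega)$ is affine.

## 4 Theoretical Properties of Derivative-Constrained DNNs

Section 4.1 reduces the network problem to a convex one. Section 4.2 bounds the uniform error by a local measure of the noise.

### 4.1 Approximation within the Constraint

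**Proposition 4.1.** Every $f\in\mathcal B_k(L)$ is within uniform distance $n^{-4}$ of a network in $\mathcal F(D,W,\sigma)\cap\mathcal B_k(L)$. Consequently, if $n\ge2$ and either $\tau\le n$ or $\max_i|Y_i|\le n$, then
$$R_n(\hat f_n)\le\inf_{f\in\mathcal B_k(L)}R_n(f)+2/n.\tag{4.1}$$

All later proofs use the networks only through (4.1). The results therefore also hold for the minimizer over the whole ball $\mathcal B_k(L)$.

### 4.2 A Uniform Oracle Inequality

Let $\mathcal U$ be the set of functions $u$ on $[0,1]^d$ with $\|\nabla^ju\|_\infty\le1$ for $0\le j\le k$. For $\zeta\in\mathbb R^n$ and a mesh $h$, define the seminorm
$$Z_h(\zeta)=\frac1N\max_{Q\in\mathcal Q_h}\ \sup_{u\in\mathcal U}\Big|\sum_{X_i\in Q}\zeta_i\,u\Big(\frac{X_i-x_Q}{h}\Big)\Big|.$$

**Theorem 4.2.** Let $\theta\in(0,1)$, $f^*\in\mathcal B_k(\theta L)$ and $\zeta_i=Y_i-f^*(X_i)$. There are $C,h_0>0$, depending only on $(k,d,\theta,p_-)$, with the following property. Let $h\le h_0$ be a mesh with $n^2L^2h^{2k+d}\ge1$. Suppose that (4.1) holds, and that each $Q\in\mathcal Q_h$ contains at least $p_-N/4$ points with $|\zeta_i|\le\tau/2$. Then
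$$\|\hat f_n-f^*\|_\infty\wedge\tau\le C\big\{Lh^k+Z_h(\psi_\tau(\zeta))\big\}.$$

The inequality is deterministic, so $h$ may be chosen after seeing the noise. The proof follows the local perturbation strategy of [SZ24, Pen26]. Their cone perturbations do not preserve constraints of order $k\ge2$. We use exponential weights instead, in the manner of Agmon's decay estimates [Agm82].

## 5 Uniform Convergence of Derivative-Constrained DNN Estimators

Section 5.1 treats the tuned estimator. Sections 5.2 and 5.3 give the rate and the limit distribution under a fixed constraint. Write $\xi_n^*=\max_{i\le n}|\xi_i|$.

**Assumption 5.1.** For some $m>1$ and $v<\infty$, $\mathbb P(|\xi|>t\mid X)\le vt^{-m}$ for all $t>0$.

### 5.1 Least Squares and Huber Regression

**Theorem 5.2.** Suppose Assumption 5.1 holds, and let $T_n=n^{1/m}$. If $m>2$, then $T_n$ may also be any smaller sequence with $\xi_n^*=O_P(T_n)$. The least-squares estimator tuned to $\rho_n=\varepsilon_n\vee\omega_n(T_n)$ satisfies
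$$\|\hat f_n-f_0\|_\infty=O_P(\rho_n).$$

Combined with Theorem 2.2 and [Sto82], this shows that the best worst-case rate of penalized least squares under Assumption 5.1 is
$$\Big(\frac{\log n}{n}\Big)^{\frac{s}{2s+d}}\vee n^{-\frac{s(1-1/m)}{s+d}}.$$
The two theorems also settle the question for each individual noise law.

**Corollary 5.3.** Let $\xi$ be independent of $X$. The following are equivalent.

1. Some sequence of penalized least-squares estimators has uniform error $O_P(\varepsilon_n)$ over $\mathcal H_s$.
2. The smooth DNN least-squares estimator tuned to $\varepsilon_n$ has this property.
3. $\mathbb P(|\xi|>t)=O\big(t^{-2-d/s}(\log t)^{1+d/s}\big)$ as $t\to\infty$.

Thus the moment condition of [CC15] is necessary, up to a logarithm, even for nonlinear models. The number of moments required grows linearly with the dimension. Changing the loss removes this dependence, provided $\tau$ diverges at a suitable speed, as in [SZF20].

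**Theorem 5.4.** Suppose $\mathbb E[\xi^2\mid X]\le v$. Let $n\ge3$ and $\delta\in(0,1)$, with $\log(n/\delta)\le cn$ for a sufficiently small $c$. Set $\rho=(\log(n/\delta)/n)^{s/(2s+d)}$. For every $f_0\in\mathcal H_s$, the Huber estimator tuned to $\rho$, with $\tau=1/\rho$, satisfies
$$\mathbb P\big(\|\hat f_n-f_0\|_\infty>C\rho\big)\le\delta.$$

### 5.2 Least Squares with a Fixed Constraint

The fixed-constraint estimator does not use the tail index. Put
$$\gamma_n=\varepsilon_n\vee n^{-\frac{s}{2d}},\qquad m_*=\begin{cases}2+d/s,&d\le2s,\\ 2d/(d-s),&d>2s.\end{cases}$$

**Theorem 5.5.** Under Assumption 5.1, the fixed-constraint least-squares estimator satisfies
$$\|\hat f_n-f_0\|_\infty=O_P\big(\gamma_n\vee\omega_n(n^{1/m})\big).$$
If $m>2$, then $\|\hat f_n-f_0\|_\infty\le C\{\gamma_n\vee\omega_n(\xi_n^*)\}$ with probability at least $1-C/n$.

The additional term $n^{-s/(2d)}$ already occurs at a single polynomial target.

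**Theorem 5.6.** Let $d>2s$, and let $\xi$ be independent of $X$ with $0<\mathbb E\xi^2<\infty$. If $a<1$ is sufficiently close to $1$ and $f_0(x)=ax_1^s/s!$, then for some $c>0$ the fixed-constraint least-squares estimator satisfies
$$\mathbb P\big(\|\hat f_n-f_0\|_\infty\ge cn^{-s/(2d)}\big)\to1 .$$

For such $a$, every term in Theorem 5.5 is therefore sharp in the worst case. Heavy tails slow this estimator exactly when $m<m_*$. Since $m_*\le4$, four moments always preserve its light-tailed rate, and the threshold equals four precisely when $d=2s$.

The proof of Theorem 5.6 uses a perturbation in a boundary strip. A strip of the same width appears for convex regression in [arX27]. See [arX26] for the $L^2$ risk of Lipschitz least squares.

### 5.3 The Limit Distribution under Heavy Tails

For a symmetric array $A$ of order $s$ with $|A|<1$, define
$$\mathcal K_A=\{\phi\in L^2(\mathbb R^d):|A+\nabla^s\phi|\le1\text{ a.e.}\},\qquad V_A=\operatorname*{arg\,min}_{\phi\in\mathcal K_A}\Big\{\tfrac12\|\phi\|_2^2-\phi(0)\Big\},$$
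and let $\kappa(A)=\|V_A\|_\infty$. For each observation, put
$$\varsigma_i=\operatorname{sign}\xi_i,\qquad A_i=\varsigma_i\nabla^sf_0(X_i),\qquad h_i=\Big(\frac{|\xi_i|}{np(X_i)}\Big)^{\frac1{s+d}}.$$

**Theorem 5.7.** Let $p$ be continuous and $f_0\in\mathcal H_s\cap C^s(\Omega)$. Let $\xi$ be independent of $X$, with $t^m\mathbb P(\pm\xi>t)\to c_\pm$, where $c_++c_->0$ and $1<m<m_*$. The fixed-constraint least-squares estimator has the following properties.

1. If $I$ indexes the largest $|\xi_i|$, then, in probability and uniformly for $y$ in compact sets,
$$\varsigma_Ih_I^{-s}(\hat f_n-f_0)(X_I+h_Iy)-V_{A_I}(y)\to0.$$
2. $\|\hat f_n-f_0\|_\infty=(1+o_P(1))\max_i\kappa(A_i)h_i^s$.
3. With $\alpha=m(1+d/s)$, for every $z>0$,
$$\mathbb P\Big(n^{\frac{s(1-1/m)}{s+d}}\|\hat f_n-f_0\|_\infty\le z\Big)\to e^{-\Lambda z^{-\alpha}},$$
where
$$\Lambda=\int_\Omega\big\{c_+\kappa(\nabla^sf_0)^\alpha+c_-\kappa(-\nabla^sf_0)^\alpha\big\}p^{1-m}\,dx .$$

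By translation and dilation, the supremum of $\phi(0)$ over $\phi\in\mathcal K_0$ with $\|\phi\|_2=x$ is $C_{\rm GN}x^{2s/(2s+d)}$, where $C_{\rm GN}$ is the best constant. Hence $V_0$ attains equality in (2.1). Where $\nabla^sf_0$ vanishes, least squares therefore responds to an outlier by producing an extremal function of the interpolation inequality. The same type of extremal problem determines exact minimax constants under Gaussian noise [Kor93, Don94].

For Lipschitz networks, that is for $s=1$, the limit is explicit. With $\mathsf v_d$ the volume of the unit ball,
$$V_A(y)=\big(\kappa(A)-|y|-A\cdot y\big)_+,\qquad \kappa(A)=\Big(\frac{d+1}{\mathsf v_d}\Big)^{\frac1{d+1}}\sqrt{1-|A|^2}.\tag{5.1}$$

## 6 Conclusion

The activation and the loss play different roles in uniform convergence. Smooth activations permit constraints of order at least $d/2$, and these remove the term $n^{-s/(2d)}$. No choice of model or penalty removes the outlier term $n^{-s(1-1/m)/(s+d)}$ from least squares. Under finite variance, the Huber loss does remove it.

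Our lower bound concerns near-global minimizers whose penalty does not depend on the responses, so it does not cover cross-validation or early stopping. Our upper bounds require networks of large polynomial width. Extending them to smaller networks, and finding the limit law at $m=m_*$, remain open.

# Supplementary Material

We write $n_Q$ for the number of covariates in $Q$, and $\langle y\rangle=(1+|y|^2)^{1/2}$. We repeatedly use the Landau–Kolmogorov inequality: on any cube of side at least $r$,
$$r^j\|\nabla^jg\|_\infty\le C\big(\|g\|_\infty+r^k\|\nabla^kg\|_\infty\big),\qquad 0\le j\le k.\tag{S1}$$

## S1 Proof of Theorem 2.2

**Step 1: the targets.** Since $\xi$ is unbounded and integrable, $t_n\to\infty$ and $t_n=o(n)$. Also $\mathbb P(|\xi|\ge t_n)\ge32/n$. Reversing signs if necessary, assume $q=\mathbb P(\xi\ge t_n)\ge16/n$.

Put $T=t_n\wedge\tau$. For a small constant $\theta$, let $h$ be the largest mesh with $nh^{s+d}\le\theta T$. Then $h\to0$, $h^s\asymp\omega_n(T)$ and $N\ge cn^{s/(s+d)}$.

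Fix a smooth $\varphi$ with $0\le\varphi\le1$, equal to $1$ on $[0,1]^d$ and supported in $[-1,2]^d$. Let
$$\epsilon=c_1h^s,\qquad \phi_Q(x)=4\epsilon\,\varphi((x-x_Q)/h),$$
where $c_1=c_1(s,d,a)$ is small enough that $\phi_Q\in\mathcal H_s$. Denote by $\pi_n$ the supremum over $\mathcal H_s$ of $\mathbb P(\|\tilde f_n-f_0\|_\infty>\epsilon)$.

**Step 2: a coupling.** Independently of the sample and of each other, draw $I$ uniformly from $\{1,\dots,n\}$ and $\xi^+$ from the law of $\xi$ given $\xi\ge t_n$. Let $Q_I$ be the cube containing $X_I$. Form two response vectors on the same covariates:
$$Y_I=\xi^+,\quad Y_i=\xi_i\ \ (i\ne I);\qquad\quad Y_i'=\phi_{Q_I}(X_i)+\xi_i\ \ (1\le i\le n).$$
Let $f$ and $f'$ be the corresponding fits.

The first data set has likelihood ratio $\#\{i:Y_i\ge t_n\}/(nq)$ with respect to the model with $f_0=0$. The total variation distance is at most $1/(2\sqrt{nq})\le1/8$. Hence
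$$\mathbb P(\|f\|_\infty>\epsilon)\le\pi_n+1/8 .$$

Let $F_Q$ be the event that the fit to the responses $\phi_Q(X_i)+\xi_i$ has uniform error greater than $\epsilon$. Averaging over $I$ gives
$$\mathbb P(\|f'-\phi_{Q_I}\|_\infty>\epsilon)=\sum_Q\mathbb E\Big[\frac{n_Q}{n}\mathbf 1_{F_Q}\Big]\le\pi_n+\sum_Q\mathbb E\Big|\frac{n_Q}n-\mathbb P(X\in Q)\Big|\le\pi_n+N^{-1/2}.$$

**Step 3: the two fits cannot both be accurate.** With probability tending to one, $n_Q\le2p_+N$ for all $Q$ and $|\xi_I|+10\epsilon\le T/2$. Suppose that these bounds hold and that both errors are at most $\epsilon$.

Use each fit as a competitor for the other and add the two inequalities. The penalty cancels, leaving
$$\sum_i\Delta_i\le\frac2n,\qquad \Delta_i=\int_{f(X_i)}^{f'(X_i)}\big\{\psi_\tau(Y_i-u)-\psi_\tau(Y_i'-u)\big\}\,du .$$
For $i\ne I$ we have $|\Delta_i|\le6\epsilon\,\phi_{Q_I}(X_i)$, because $\psi_\tau$ is $1$-Lipschitz.

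For $i=I$, the interval of integration contains $[\epsilon,3\epsilon]$ and lies in $[-\epsilon,5\epsilon]$. The integrand is at least $T-|\xi_I|-10\epsilon\ge T/2$, so $\Delta_I\ge\epsilon T$. Therefore
$$\epsilon T\le48\cdot3^dp_+\epsilon^2N+2/n\le48\cdot3^dp_+c_1\theta\,\epsilon T+2/n .$$
Since $n\epsilon T\to\infty$, this is impossible for small $\theta$ and large $n$. We conclude that $1\le2\pi_n+1/8+o(1)$, so $\liminf\pi_n\ge7/16$. ∎

## S2 Proof of Proposition 4.1

Write $f/L=P_0+g$, where $P_0$ is a polynomial of degree less than $k$ and $\|g\|_{W^{k,\infty}}\le C$. Take a smooth density $\varrho$ with compact support in $(0,1)^d$, and put
$$g_\eta(x)=\int g((1-\eta)x+\eta z)\varrho(z)\,dz,\qquad \eta=c/(Ln^4).$$
Then $\|g_\eta-g\|_\infty\le C\eta$, $|\nabla^kg_\eta|\le1-\eta$ and $\|g_\eta\|_{C^{k+1}}\le C/\eta$.

By simultaneous approximation [BBL02], for each $q$ there is a polynomial $P$ of degree at most $q$ with $\|g_\eta-P\|_{C^k}\le Cq^{-1}\|g_\eta\|_{C^{k+1}}$. Choose $q\asymp\eta^{-2}$ so that this is at most $\eta/2$. Then $L(P_0+P)$ lies strictly inside the constraint and, for small $c$, is within $n^{-4}/2$ of $f$.

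For smooth $\sigma$ we follow [Mha96]. Since $\sigma$ is not a polynomial, there is $b$ with $\sigma^{(j)}(b)\ne0$ for all $j\le q$. For every multi-index $\beta$,
$$\partial_w^\beta\sigma(w\cdot x+b)\big|_{w=0}=x^\beta\sigma^{(|\beta|)}(b).$$
Replace these derivatives by finite differences on the grid $t\{0,\dots,q\}^d$ and let $t\to0$. This shows that every polynomial of degree at most $q$ is a $C^k(\Omega)$ limit of shallow networks with $(q+1)^d$ neurons. Further layers can approximate the identity in $C^k$, through $z\mapsto\{\sigma(b+tz)-\sigma(b)\}/(t\sigma'(b))$.

For the ReLU, replace $P$ by the piecewise linear interpolant of $g_\eta$ on the standard triangulation of mesh $1/q$. It satisfies the same error bound in $W^{1,\infty}$. It is a combination of $(q+1)^d$ hat functions, each a ReLU network whose size depends only on $d$.

To prove (4.1), it suffices to consider $f$ with $R_n(f)\le R_n(0)$. We claim that $\sum_i|\psi_\tau(Y_i-f(X_i))|\le n^2$. This is immediate if $\tau\le n$. If $\max_i|Y_i|\le n$, it follows from $\psi_\tau^2\le2\ell_\tau$ and Cauchy–Schwarz. A uniform change of size $n^{-4}$ therefore raises $R_n$ by at most $n^{-2}+n^{-7}\le1/n$. ∎

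## S3 Proof of Theorem 4.2

Let $e=\hat f_n-f^*$, $M=\|e\|_\infty=|e(x_0)|$ and $r=(M/L)^{1/k}\wedge1$. Let $C_2$ be a large constant and take $h_0<1/C_2$. If $r<C_2h$, then $M\le CLh^k$ and we are done. So assume $r\ge C_2h$. By (S1),
$$r^j\|\nabla^je\|_\infty\le CM,\qquad 0\le j\le k.\tag{S2}$$

**Step 1: a feasible perturbation.** If $r=1$, put $\chi=1$. Otherwise put $\chi(x)=\exp\{-\eta\langle(x-x_0)/r\rangle\}$ with $\eta\in(0,1)$. In both cases $|\nabla^j\chi|\le C\eta r^{-j}\chi$ for $1\le j\le k$. The Leibniz rule and (S2) give
$$\nabla^k(\hat f_n-\tfrac12\chi e)=(1-\tfrac12\chi)\nabla^k\hat f_n+\tfrac12\chi\nabla^kf^*+O(\eta L\chi).$$
Fix $\eta$ as a small multiple of $1-\theta$. Then $\hat f_n-\frac12\chi e\in\mathcal B_k(L)$.

**Step 2: a weighted basic inequality.** Write $e_i=e(X_i)$ and $\chi_i=\chi(X_i)$. By (4.1) and the convexity of $\ell_\tau$,
$$\sum_i\chi_ie_i\big\{\psi_\tau(\zeta_i)-\psi_\tau\big(\zeta_i-(1-\tfrac12\chi_i)e_i\big)\big\}\le\sum_i\psi_\tau(\zeta_i)\chi_ie_i+\frac4n.\tag{S3}$$

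Every term on the left is nonnegative. If $|\zeta_i|\le\tau/2$, the term is at least $\chi_i|e_i|(|e_i|\wedge\tau)/2$. By (S2), we have $|e|\ge M/2$ and $\chi\ge c$ within distance $cr$ of $x_0$. For large $C_2$, this neighborhood contains at least $c(r/h)^d$ cubes of $\mathcal Q_h$. The left side of (S3) is therefore at least $cnr^dM(M\wedge\tau)$.

Since $h\le r$, the restriction of $\chi e$ to a cube $Q$, rescaled to $[0,1]^d$, belongs to $CM(\sup_Q\chi)\,\mathcal U$. Moreover $\sum_Q\sup_Q\chi\le C(r/h)^d$. The sum on the right of (S3) is thus at most $Cnr^dMZ_h(\psi_\tau(\zeta))$, and
$$M\wedge\tau\le CZ_h(\psi_\tau(\zeta))+\frac{C}{n^2r^dM}.$$
The last term is at most $CLh^k$, because $r\ge h$, $M\ge Lh^k$ and $n^2L^2h^{2k+d}\ge1$. ∎

## S4 Local Bounds on the Noise

The first lemma adapts the Fourier argument of [BL21].

**Lemma S.1.** Let $z_i$ be at most $2p_+N$ fixed points of $[0,1]^d$. Let $\zeta_i$ be independent and centered, with $\mathbb E\zeta_i^2\le V$ and $\mathbb E|\zeta_i|\le C$. For $\beta>0$ and $K=1\vee\{N/(V\beta^2)\}^{1/d}$,
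$$\frac1N\,\mathbb E\sup_{u\in\mathcal U,\ \|u\|_{H^k}\le\beta}\Big|\sum_i\zeta_iu(z_i)\Big|\le C\beta\sqrt{\frac{V\log(2K)}N}+C\Big(\frac{V\beta^2}N\Big)^{k/d}.$$

*Proof.* Extend $u$ to a function of period $4$, using an operator bounded on both $W^{k,\infty}$ and $H^k$. A smooth Fourier cutoff gives $u_K=\sum_{|j|\le K}c_je^{\mathrm i\pi j\cdot z/2}$ with
$$\|u-u_K\|_\infty\le CK^{-k},\qquad \sum_j(1+|j|)^{2k}|c_j|^2\le C\beta^2 .$$
By Cauchy–Schwarz and Jensen's inequality, the expected supremum is at most
$$C\beta\Big\{NV\sum_{|j|\le K}(1+|j|)^{-2k}\Big\}^{1/2}+CNK^{-k}.$$
The sum is at most $C\{\log(2K)+K^{d-2k}\}$. Substituting $K$ finishes the proof. ∎

We also use Talagrand's inequality for independent summands [KR05]. If in addition $|\zeta_i|\le2\lambda$, then the supremum $S$ in Lemma S.1 satisfies $S\le C(\mathbb ES+\sqrt{NVx}+\lambda x)$ with probability at least $1-e^{-x}$.

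Now suppose that $\mathbb E[|\xi|\mid X]\le C$, $|\mathbb E[\psi_\lambda(\xi)\mid X]|\le B$ and $\mathbb E[\psi_\lambda(\xi)^2\mid X]\le V$, where $V\ge1$. Condition on a design with $n_Q\le2p_+N$ for all $Q$, and center the variables $\psi_\lambda(\xi_i)$. For $x\ge\log n$, a union bound gives, with probability at least $1-h^{-d}e^{-x}$,
$$Z_h(\psi_\lambda(\xi))\le C\Big\{B+\sqrt{\frac{Vx}N}+\Big(\frac VN\Big)^{k/d}+\frac{\lambda x}N\Big\}.\tag{S4}$$

**Lemma S.2.** Suppose Assumption 5.1 holds. Fix $b\in(1/m,1)$ and put
$$\Gamma_h=\sqrt{\frac{\log n}N}+N^{-k/d}+N^{b-1}\log n+N^{2k(b-1)/d}.$$
With probability at least $1-C/n$, the following holds for all meshes $h\ge n^{-1/(2s+d)}$. Every $Q\in\mathcal Q_h$ has $p_-N/2\le n_Q\le2p_+N$, and every index set $\mathcal I$ with $|\mathcal I|\le2\log n$ satisfies
$$Z_h\big((\xi_i\mathbf 1_{i\notin\mathcal I})_i\big)\le C\Big(\Gamma_h+\frac1N\max_{i\notin\mathcal I}|\xi_i|\Big).$$

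*Proof.* There are at most $n^2$ cubes in total, and $N\ge n^{2s/(2s+d)}$. The bounds on $n_Q$ follow from Chernoff's inequality.

Take $\lambda=N^b$. The conditional moment of order $1/b<m$ is bounded, so (S4) applies with $B=C\lambda/N$ and $V=C(1\vee\lambda^2/N)$. With $x=4\log n$, it gives $Z_h(\psi_\lambda(\xi))\le C\Gamma_h$. Deleting the coordinates in $\mathcal I$ changes this by at most $2\lambda N^{-1}\log n\le2\Gamma_h$.

The expected number of points in a cube with $|\xi_i|>\lambda$ is at most $CN^{1-bm}\le Cn^{-c}$. For a large fixed $K_0$, the probability that there are $K_0$ such points is at most $(Cn^{-c})^{K_0}\le Cn^{-4}$. Outside these events, the unclipped remainders contribute at most $K_0N^{-1}\max_{i\notin\mathcal I}|\xi_i|$. ∎

Two evaluations of $\Gamma_h$ will be used.

**(a)** If $m>2$, choose $b<1/2$. Then $\Gamma_h\le C(\sqrt{\log n/N}+N^{-k/d})$. For $k\ge d/2$, the first term dominates. In addition,
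$$\sqrt{\frac{\log n}N}=h^s\Big(\frac{\varepsilon_n}{h^s}\Big)^{1+\frac d{2s}},\qquad N^{-s/d}=h^s\Big(\frac{n^{-s/(2d)}}{h^s}\Big)^2 .$$

**(b)** If $m\le2$ and $h^s\asymp\omega_n(n^{1/m})$, then $N^{1/m-1}\asymp h^{s+d/m}$. Since $b>1/2$ and $k\ge s$,
$$\Gamma_h\le C\big(N^{b-1}\log n+N^{2s(b-1)/d}\big).$$
At $b=1/m$, the two powers of $h$ are $s+d/m$ and $(2s/d)(s+d/m)$. Both exceed $s$. Hence $\Gamma_h=o(h^s)$ for $b$ close enough to $1/m$.

## S5 Proofs of the Upper Bounds and Corollary 5.3

For an estimator tuned to a small $\rho$, choose a mesh with $\rho\le h^s\le2^s\rho$. Extend $f_0$ to $\mathbb R^d$, and convolve it at bandwidth $h$ with a smooth kernel whose moments of orders $1,\dots,s-1$ vanish. The result $f^*$ satisfies
$$\|f^*-f_0\|_\infty\le Ch^s,\qquad|\nabla^kf^*|\le Ch^{s-k}\le L/2,$$
provided $C_0$ is large. Also $Lh^k\asymp\rho$. When $n_Q\le2p_+N$ for all $Q$ and the hypotheses of Theorem 4.2 hold, we obtain
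$$\|\hat f_n-f_0\|_\infty\wedge\tau\le C\{\rho+Z_h(\psi_\tau(\xi))\}.\tag{S5}$$
The condition $n^2L^2h^{2k+d}\ge1$ holds whenever $\rho\ge\varepsilon_n$.

**Proof of Theorem 5.2.** Since $\mathbb P(\max_i|Y_i|>n)\le Cn^{1-m}$, inequality (4.1) holds with probability tending to one. Lemma S.2 supplies the cube counts and the bound $Z_h(\xi)\le C(\Gamma_h+\xi_n^*/N)$. By (a) or (b), $\Gamma_h\le C\rho_n$. Since $h^s\ge\omega_n(T_n)$, we have $T_n/N\le h^s$. Now apply (S5). ∎

**Proof of Corollary 5.3.** Let $b_n=n^{s/(2s+d)}(\log n)^{(s+d)/(2s+d)}$. Then $\omega_n(b_n)=\varepsilon_n$ and $b_n^{2+d/s}=n(\log n)^{1+d/s}$.

If statement 3 holds, then Assumption 5.1 holds for any $m\in(2,2+d/s)$, and a union bound gives $\xi_n^*=O_P(b_n)$. Theorem 5.2 yields statement 2, which implies statement 1.

Suppose statement 1 holds. We may assume that $\xi$ is unbounded. Theorem 2.2 forces $t_n\le Cb_n$ for large $n$, so $\mathbb P(|\xi|>Cb_n)\le32/n$. Since $b_{n+1}/b_n\to1$, this gives statement 3. ∎

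**Proof of Theorem 5.4.** Put $x=2\log(n/\delta)$. Then $N\asymp x/\rho^2$, and $\rho$ is as small as we wish if $c$ is small. Inequality (4.1) holds because $\tau\le n$.

By Chebyshev's inequality, $|Y_i-f^*(X_i)|\le\tau/2$ with conditional probability at least $1/2$. By Chernoff's inequality, the two count conditions needed for (S5) fail with total probability at most $2ne^{-x}$.

Apply (S4) with $\lambda=\tau$, $B=v/\tau$ and $V=1\vee v$. Each term is $O(\rho)$, since $k\ge d/2$. Thus $\|\hat f_n-f_0\|_\infty\wedge\tau\le C\rho$ outside an event of probability $3ne^{-x}\le\delta$. Finally, $C\rho<\tau$ for small $\rho$. ∎

**Proof of Theorem 5.5.** Apply Theorem 4.2 with $f^*=f_0$ and $\theta=a$. On the event of Lemma S.2, and when (4.1) holds,
$$\|\hat f_n-f_0\|_\infty\le C(h^s+\Gamma_h+\xi_n^*/N)\tag{S6}$$
for all meshes $h\in[n^{-1/(2s+d)},h_0]$.

If $m>2$, take the smallest mesh with $h^s\ge\gamma_n\vee\omega_n(\xi_n^*)$ and use (a). This mesh exists and is at most $h_0$ outside an event of probability $Cn^{1-m}$. If $m\le2$, take $h^s\asymp\omega_n(n^{1/m})$ and use (b). In both cases $\xi_n^*=O_P(n^{1/m})$. ∎

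## S6 Proof of Theorem 5.6

This proof and the next use a common rescaling. Given a mesh $h$ and a center $x_n$, put
$$y_i=\frac{X_i-x_n}h,\qquad v_n(y)=h^{-s}(\hat f_n-f_0)(x_n+hy),$$
$$P_nu=\frac1N\sum_iu(y_i),\qquad G_nu=\frac1{Nh^s}\sum_i\xi_iu(y_i).$$
Call $w$ *feasible* if $|\nabla^sf_0(x_n+hy)+\nabla^sw(y)|\le1$ a.e. Up to an additive constant, $R_n/(Nh^{2s})$ equals $\frac12P_nw^2-G_nw$. Hence, if $t>0$ is fixed and $v_n+tu$ is feasible, (4.1) gives
$$G_nu\le P_n(v_nu)+\tfrac t2P_nu^2+o(1).\tag{S7}$$

For Theorem 5.6, take $x_n=0$ and $h\asymp n^{-1/(2d)}$, so that $h^s\asymp N^{-s/d}$. Write $\nu=1-a\le1/2$ and $E=e_1^{\otimes s}$, so that $\nabla^sf_0=aE$. Constants in this proof do not depend on $\nu$. We work on the event that (4.1) holds and $n_Q\le2p_+N$ for all $Q$.

Let $\delta$ be a small multiple of $\nu$, and suppose that $\|v_n\|_\infty\le\delta^s$. By (S1), $\|\nabla^jv_n\|_\infty\le C\delta$ for $j<s$. We derive a contradiction with probability tending to one.

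**Step 1: a competitor that fits the noise.** Choose a smooth $\varphi$ on $[0,\infty)$ that vanishes on $[2,\infty)$, with $0\le\varphi^{(s)}\le1$ and $\varphi^{(s)}=1$ on $[0,1]$. Choose a smooth cutoff $\vartheta$ on $[0,\infty)^{d-1}$, with values in $[0,1]$, equal to $1$ on $[0,1]^{d-1}$ and to $0$ outside $[0,2]^{d-1}$. With $R=\lceil C/\nu\rceil$, set
$$\phi(y)=-\tfrac12\varphi(y_1)\,\vartheta\big((y_2,\dots,y_d)/R\big),$$
where $y_1,\dots,y_d$ here denote the coordinates of $y$. Then
$$aE+\nabla^s\phi=(a-\tfrac12\varphi^{(s)}\vartheta)E+O(1/R).$$
Its norm is at most $1-\nu/2$ everywhere, and at most $1/2$ on the slab $[0,1]\times[0,R]^{d-1}$.

Divide the slab into cubes of side $r=1/\lceil N^{1/d}\rceil$. In each, place a rescaled copy of a fixed nonnegative smooth bump, of height $cr^s$ on the middle third, with the sign that maximizes $G_n$. The sum $g$ of these bumps satisfies $|\nabla^sg|\le1/4$.

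With probability bounded below, a small cube contains exactly one point, that point lies in its middle third, and its noise satisfies $|\xi_i|\ge c$. The number of such cubes has mean at least $cNR^{d-1}$. Its variance is at most $CNR^{d-1}$ by the Efron–Stein inequality. Since $r^s\asymp h^s$, we get $G_ng\ge cR^{d-1}$ with probability tending to one. Also $G_n\phi\to0$ in probability, because it is centered with variance $O(N^{2s/d-1})$.

Let $\chi_0$ be smooth, with values in $(0,1]$, equal to $1$ on $(-\infty,0]$ and to $e^{-t}$ for $t\ge1$. Put $\chi(y)=\chi_0(y_1-2)\prod_{j\ge2}\chi_0(y_j-2R)$. Then $\chi=1$ on the support of $\phi+g$, and $|\nabla^j\chi|\le C\chi$. Summing over unit cubes, $\sum_Q\sup_Q\chi\le CR^{d-1}$.

Let $u=\phi+g-\chi v_n$. For $t\in(0,1]$,
$$aE+\nabla^s(v_n+tu)=(1-t\chi)(aE+\nabla^sv_n)+t\chi\{aE+\nabla^s(\phi+g)\}+O(t\delta\chi).$$
Thus $v_n+tu$ is feasible. Since $|u|\le C\chi$, inequality (S7) with $t=\delta$ gives
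$$G_n(\chi v_n)\ge(c-C\delta)R^{d-1}-o_P(1).\tag{S8}$$

**Step 2: the estimator fits little of the noise.** Feasibility implies $|\nabla^sv_n|^2\le1-a^2-2a\,\partial_1^sv_n$. Integrating over a unit cube $Q$, and using $|\partial_1^{s-1}v_n|\le C\delta$, gives $\|v_n\|_{H^s(Q)}^2\le C\nu$. Consequently
$$|G_n(\chi v_n)|\le C\sum_Q\Big(\sup_Q\chi\Big)\frac{S_Q}{Nh^s},$$
where $S_Q$ is the supremum in Lemma S.1 for the points in $Q$, with $\beta=C\sqrt\nu$.

Given the design, that lemma bounds the mean of $S_Q/(Nh^s)$ by $C\nu^{s/d}+o(1)$. By Efron–Stein, its standard deviation is $O(N^{s/d-1/2})=o(1)$. Both bounds are uniform in $Q$, so
$$|G_n(\chi v_n)|\le C\nu^{s/d}R^{d-1}+o_P(1).$$
For small $\nu$, this contradicts (S8). Hence $\|v_n\|_\infty>\delta^s$ with probability tending to one. ∎

## S7 Proof of Theorem 5.7

**Step 1: the limit problem.** By (2.1) and (S1), each element of $\mathcal K_A$ has bounded derivatives up to order $s$. By (2.1) again, $L^2$ convergence implies uniform convergence on $\bigcup_A\mathcal K_A$. The objective defining $V_A$ is therefore continuous, coercive and strongly convex on a closed convex set, and it has a unique minimizer. This minimizer is nonzero, since a small positive bump gives a negative value.

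If $|A'-\theta A|\le1-\theta$, then $\theta\mathcal K_A\subset\mathcal K_{A'}$. As $A'\to A$ we may take $\theta\uparrow1$, and likewise with the roles exchanged. The minimum values thus converge, and strong convexity gives $V_{A'}\to V_A$ in $L^2$, hence uniformly. In particular, $\kappa$ is continuous and positive.

**Step 2: isolating the outliers.** Take a mesh $h$ with $Nh^s\sim n^{1/m}$. Since $m<m_*$, evaluation (a) or (b) gives $\Gamma_h=o(h^s)$.

Let $\mathcal I$ contain the indices of the $\lceil\log n\rceil$ largest $|\xi_i|$, with ties broken by index. For each $\epsilon>0$, the number of $i$ with $|\xi_i|>\epsilon n^{1/m}$ has bounded mean. Hence $\max_{i\notin\mathcal I}|\xi_i|=o_P(n^{1/m})$.

With probability tending to one, (4.1) and the conclusions of Lemma S.2 hold, together with the following statements, in which the $o(\cdot)$ terms are deterministic.

- $Z_h((\xi_i\mathbf 1_{i\notin\mathcal I})_i)=o(h^s)$, by Lemma S.2.
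- The points $X_i$, $i\in\mathcal I$, are at distance at least $\sqrt h$ from each other and from $\partial\Omega$. This holds because they are i.i.d. with density $p$.
- In every cube of the mesh $h/\lceil\log n\rceil$, the number of covariates is $1+o(1)$ times its mean, by Chernoff's inequality.

Let $\mathcal E_n$ be the event that, in addition, $B^{-1}\le\xi_n^*/n^{1/m}\le B$. By taking $B$ large, we can make $\liminf\mathbb P(\mathcal E_n)$ arbitrarily close to one. It therefore suffices to prove statements 1 and 2 along an arbitrary sequence of samples in $\mathcal E_n$. For such samples, (S6) gives $\|v_n\|_\infty\le C_B$, and (S1) bounds the derivatives of $v_n$ up to order $s$.

**Step 3: local limits.** Let $x_n\in\Omega$ be arbitrary centers. Along a subsequence, $x_n\to x$, the domains $(\Omega-x_n)/h$ converge to a product $H$ of lines and half-lines, and $v_n\to v$ locally uniformly. With $A=\nabla^sf_0(x)$, we have $|A+\nabla^sv|\le1$ on $H$.

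Passing to a further subsequence, there are two cases. In the first, $\min_{i\in\mathcal I}|y_i|\to\infty$, and we put $\mu=0$ and $y_*=0$. In the second, exactly one $i_n\in\mathcal I$ has $y_{i_n}$ bounded. We may then assume that $y_{i_n}\to y_*$ and $\xi_{i_n}/(Nh^s)\to\mu$, and we have $H=\mathbb R^d$.

Let $\phi\in W^{s,\infty}(\mathbb R^d)$ have compact support and satisfy $\|A+\nabla^s\phi\|_\infty<1$. Put $\chi=e^{-\eta\langle y\rangle}$ and $u_n=\chi(\phi-v_n)$. For large $n$, the norm of $\nabla^sf_0(x_n+hy)+\nabla^s\phi(y)$ is bounded by a constant less than $1$. As in Step 1 of Section S3, $v_n+tu_n$ is then feasible for all small $\eta$ and all $t\in(0,1]$.

The indices outside $\mathcal I$ contribute $o(1)$ to $G_nu_n$, since the suprema of $\chi$ over unit cubes are summable. The distant indices in $\mathcal I$ also contribute $o(1)$, by their separation and the decay of $\chi$. Letting $n\to\infty$ and then $t\to0$ in (S7), we obtain
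$$\mu\chi(y_*)(\phi-v)(y_*)\le p(x)\int_H\chi\,v(\phi-v).\tag{S9}$$

Take $\phi=0$ and let $\eta\downarrow0$. This gives $p(x)\int_Hv^2\le\mu v(y_*)$. Hence $v\in L^2(H)$, and $v=0$ if $\mu=0$.

If $\mu\ne0$, let $\eta\downarrow0$ in (S9) for general $\phi$:
$$\mu(\phi-v)(y_*)\le p(x)\int_{\mathbb R^d}v(\phi-v).$$
This extends to every $\phi\in\mathcal K_A$. Indeed, for $\theta<1$ and a smooth cutoff $\vartheta$ with values in $[0,1]$ and equal to $1$ near the origin, the function $\theta\vartheta(\cdot/R)\phi$ is admissible when $R$ is large. Now let $R\to\infty$ and $\theta\uparrow1$.

Thus $v$ minimizes $\frac12p(x)\|\phi\|_2^2-\mu\phi(y_*)$ over $\mathcal K_A$. By scaling,
$$v(y)=\varsigma r^sV_{\varsigma A}\Big(\frac{y-y_*}r\Big),\qquad \varsigma=\operatorname{sign}\mu,\qquad r=\Big(\frac{|\mu|}{p(x)}\Big)^{\frac1{s+d}}=\lim\frac{h_{i_n}}h .\tag{S10}$$

**Step 4: conclusions.** Taking $x_n=X_I$ in (S10) proves statement 1.

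Let $M_n=\max_i\kappa(A_i)h_i^s$. On $\mathcal E_n$ we have $M_n\asymp h^s$, and for large $n$ the maximizing index lies in $\mathcal I$. Centering at its covariate gives $\liminf\|\hat f_n-f_0\|_\infty/M_n\ge1$. Centering at a maximizer of $|\hat f_n-f_0|$ gives, along the subsequence,
$$h^{-s}\|\hat f_n-f_0\|_\infty\to|v(0)|\le\liminf h^{-s}M_n .$$
This proves statement 2.

The inequality $\kappa(A_i)h_i^s>z\,\omega_n(n^{1/m})$ is equivalent to
$$|\xi_i|>n^{1/m}p(X_i)\{z/\kappa(A_i)\}^{1+d/s}.$$
These events are independent, and each has probability $(\Lambda z^{-\alpha}+o(1))/n$. Statement 3 follows. ∎

**Proof of (5.1).** Let $s=1$, and let $\phi\in\mathcal K_A$ have $\phi(0)=t>0$. Since $\phi(y)+A\cdot y$ is $1$-Lipschitz, $|\phi(y)|\ge(t-|y|-A\cdot y)_+$. The right side belongs to $\mathcal K_A$, so $V_A$ has this form. Optimizing over $t$ gives $\int(t-|y|-A\cdot y)_+\,dy=1$.

The set $\{|y|+A\cdot y\le1\}$ is an ellipsoid of volume $\mathsf v_d(1-|A|^2)^{-(d+1)/2}$. The integral equals this volume times $t^{d+1}/(d+1)$, and solving for $t$ gives (5.1). ∎
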